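# Minimax Off-policy Evaluation under Two-way Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) from $N$ trajectories of length $T$ when every trajectory and every time point carries an unmeasured confounder. The guarantee of Yu et al. (2024) for the two-way deconfounder multiplies the error of the estimated confounders by $T$, and it can diverge even when they are estimated optimally. We add a doubly robust correction to a likelihood fit. The result is within $O(C\tau m\mathcal K/(NT))$ of an oracle that knows the dynamics and all confounders. Here $C$ is a coverage coefficient over windows of length $m$, $\tau$ is the mixing time under the target policy, and $\mathcal K$ is the log-size of the model class. In a fixed tabular model the bound is $O(1/N+1/T)$. The confounders need not be identifiable, and the same rate is attainable without a model for the behavior policy. A minimax lower bound matches the rate jointly in all six parameters.

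## 1 Introduction

Off-policy evaluation estimates the value of a decision rule from data collected under another rule. In observational data, actions and outcomes often share unrecorded causes, and estimators that ignore them are biased.

Yu et al. (2024) model these causes by a trajectory-specific variable $U_i$ and a time-specific variable $W_t$. Their two-way deconfounder estimates both, together with the transition function, and simulates the target policy. For rewards in $[0,1]$, their main theorem bounds its mean absolute error by

$$C_0T\varepsilon_{\mathcal P}+cT\varepsilon_{U,W}+cN^{-1/2}+cT^{\alpha-1}.\tag{1}$$

Here $C_0$ is a time-averaged coverage coefficient, $\varepsilon_{\mathcal P}$ and $\varepsilon_{U,W}$ are assumed error levels for the transition function and the confounders, and the last two terms are sampling errors. To our knowledge, (1) is the only finite-sample guarantee for the general two-way model. Since $U_i$ affects only $T$ observations, its second term can be of order $\sqrt T$.

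The closest other work falls into three groups:

1. ***OPE with latent heterogeneity***: Kausik et al. (2022) cluster trajectories under a one-way confounder, assuming mixing and separated types. Bian et al. (2023) obtain nearly the rate $(NT)^{-1/2}$ when individual and time effects enter additively. We assume neither separation nor additivity.

2. ***Debiasing in panel data***: Biases of order $1/N+1/T$ are familiar in smooth, identified panel models, where they can be removed (Fernández-Val and Weidner, 2016). Orthogonal or doubly robust estimators exist for treatment effects in factor models (Abadie et al., 2024), staggered adoption with informative pretreatment histories (Zhang, 2026), and regression slopes (Freeman and Kristensen, 2026). Our estimand is the value of a feedback policy acting over the whole horizon.

3. ***OPE without confounding***: Our correction has the form used in double reinforcement learning (Kallus and Uehara, 2020). Wang et al. (2024) combine Hellinger distances with variance bounds to reduce the horizon dependence of model-based methods. In our problem the unknowns outnumber the trajectories, so a trajectory cannot serve as the unit of concentration.

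This paper determines the worst-case cost of two-way confounding. Our contributions are: (1) an estimator for which the two estimation terms in (1) are replaced by $C\tau m\mathcal K/(NT)$, with no assumption on $\varepsilon_{\mathcal P}$ or $\varepsilon_{U,W}$ and no sample splitting; (2) the same rate for an arbitrary unknown behavior policy; (3) a matching lower bound. Our coverage condition is stronger than the one behind (1). Proposition 3 shows that some strengthening is necessary once recovery of the confounders is no longer assumed.

## 2 Two-way Unmeasured Confounding

Observations, actions and rewards take values in finite or countable sets, and the latent spaces are arbitrary. We scale rewards to $[0,1]$. For $|R|\le R_{\max}$, our upper bounds are multiplied by $2R_{\max}$.

The pairs $(O_{i,1},U_i)$ are i.i.d. and independent of $W=(W_1,\dots,W_T)$, whose law is arbitrary. At time $t$, the behavior policy $\pi_b$ draws $A_{i,t}$, and then

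$$(R_{i,t},O_{i,t+1})\sim\mathcal P(\cdot\mid X_{i,t},U_i,W_t),\qquad X_{i,t}=(O_{i,t},A_{i,t}).$$

We call $\pi_b$ *Markov* if it depends only on $(O_{i,t},U_i,W_t)$, as in Yu et al. We also allow it to depend on the past of the trajectory and of $W$. The target policy draws $A_{i,t}\sim\pi(\cdot\mid O_{i,t})$. Its value and the oracle estimate are

$$\eta^\pi=\mathbb E\bar\eta,\qquad \bar\eta=\frac1{NT}\sum_{i,t}\mathbb E^\pi(R_{i,t}\mid O_{i,1},U_i,W).$$

Let $\sigma_W$ be the standard deviation of $\mathbb E(\bar\eta\mid W)$. This is the quantity represented by the term $T^{\alpha-1}$ in (1). Given $W$, $\bar\eta$ is a mean of $N$ i.i.d. variables in $[0,1]$, so

$$\mathbb E|\bar\eta-\eta^\pi|\le N^{-1/2}+\sigma_W.\tag{2}$$

Given the confounders, $(X_{i,t})_t$ is an inhomogeneous Markov chain under $\pi$. We say that it has *mixing time* $\tau\in\{1,\dots,T\}$ if, for all $i$ and $t\le T-\tau$, the laws of $X_{i,t+\tau}$ started from any two values of $X_{i,t}$ are within total variation (TV) distance $1/2$. This always holds with $\tau=T$.

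Three elementary propositions show how far the plug-in approach can go. The first sharpens (1) in its own setting.

**Proposition 1** (Plug-in bound). Suppose that the time-averaged law of $(X_{i,t},U_i,W_t)$ under $\pi$ is at most $C_0$ times that under $\pi_b$. Let $\widehat{\mathcal P}$ have root mean squared TV error at most $\varepsilon_{\mathcal P}$ under the latter law. Let $\{\widehat U_i\}$ and $\{\widehat W_t\}$ each have root mean squared error at most $\varepsilon_{U,W}$. As the proof of (1) requires, let $\widehat{\mathcal P}$ be independent of the confounders and initial observations, and $L$-Lipschitz in $(u,w)$ in TV. If the fitted model has mixing time $\tau$, the plug-in estimator satisfies

$$\mathbb E|\widehat\eta_{\rm plug}-\bar\eta|\le3\tau\big(\sqrt{C_0}\,\varepsilon_{\mathcal P}+2L\varepsilon_{U,W}\big).$$

**Proposition 2** (First-order error of plugging in). There is a model with one observation, one action, two values of $U$ and known $\mathcal P$ with the following properties. For some law of $U$, every estimator has $T\varepsilon_{U,W}\ge\sqrt T/16$. For some law of $U$, the maximum likelihood plug-in estimator has bias at least $1/(16\sqrt T)$, whatever $N$ is.

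**Proposition 3** (Insufficiency of average coverage). There are two tabular models with Markov behavior, constant $W$, $C_0=3$ and $\tau=2$ whose data have the same law for all $N$ and $T$, and whose values differ by $1/3$.

The next section therefore changes both the estimator and the notion of coverage.

## 3 Corrected Two-way Deconfounder

**Model Class.** A candidate is a triple $g=(\theta,\{u_i\}_i,\{w_t\}_t)$, with $\theta\in\Theta$, $u_i\in\mathcal U$, and $(w_t)_t$ in a set $\mathbb W$ of paths. It specifies transition kernels $\mathcal P^g_{i,t}(\cdot\mid x)=\mathcal P_\theta(\cdot\mid x,u_i,w_t)$ and a behavior policy. The parameter $\theta$ may be a table or the weights of a network.

Fix a window length $m\in\{1,\dots,T\}$ and a number $C\ge1$. Given the initial observations, $g$ determines:

- the functions $Q^g_{i,t}$ and $V^g_{i,t}$ giving the expected reward of $\pi$ from time $t$ to $T$, both zero at time $T+1$;
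- the law $d^g_{i,t}$ of $X_{i,t}$ under $\pi$;
- the law $\mu^g_{i,t}$ of $X_{i,t}$ obtained by running the behavior policy of $g$ forward from the history up to and including $O_{i,(t-m+1)\vee1}$.

Partition the candidates into cells so that, within a cell, corresponding transition and action kernels are uniformly within TV distance $\epsilon=(NT)^{-2}$. Call $g$ *admissible* if it satisfies Assumptions 1 and 3 below. Let $\mathcal G$ contain one admissible candidate from each cell that has one.

**Loss Function.** Let $\widehat g$ maximize over $\mathcal G$ the joint likelihood $L_g$ of all actions and transitions. This corresponds to the joint loss of Yu et al. with equal weights.

**Corrected OPE.** Define weights and residuals by

$$\omega^g_{i,t}(x)=\min\Big\{\frac{d^g_{i,t}(x)}{\mu^g_{i,t}(x)},C\Big\},\qquad\delta^g_{i,t}=R_{i,t}+V^g_{i,t+1}(O_{i,t+1})-Q^g_{i,t}(X_{i,t}),$$

with $\omega=C$ where $\mu=0$. Put

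$$\Psi(g)=\sum_iV^g_{i,1}(O_{i,1})+\sum_{i,t}\omega^g_{i,t}(X_{i,t})\,\delta^g_{i,t}.$$

Our estimator $\widehat\eta$ is $\Psi(\widehat g)/(NT)$, clipped to $[0,1]$. The first sum alone gives the plug-in estimator. Conditioning the denominator of $\omega$ on the start of a window allows concentration within a trajectory.

## 4 Theoretical Results

Let $f$ be the true candidate, and write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We measure the error of $g$ by

$$k_{i,t}(g)=H^2\big(\mu^f_{i,t}\otimes\mathcal P^f_{i,t},\ \mu^g_{i,t}\otimes\mathcal P^g_{i,t}\big).$$

The following assumptions are imposed for almost every value of the confounders and initial observations.

**Assumption 1** (Window coverage). For some $\gamma\ge0$, all $i,t$ and every history,

$$\sum_x\big(d^f_{i,t}(x)-C\mu^f_{i,t}(x)\big)_+\le\gamma.$$

**Assumption 2** (Boundedness). Rewards lie in $[0,1]$.

**Assumption 3** (Mixing). The target chain of $f$ has mixing time $\tau$.

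**Assumption 4** (Model class). The class contains $f$, and its partition has at most $e^{\mathcal K}$ cells, where $\mathcal K\ge N+T$.

Assumption 1 with $\gamma=0$ bounds a ratio of observation-action marginals, so it does not involve a product of $m$ action ratios. Suppose that $\pi_b$ is Markov and every next observation has probability at least $\lambda$. Then the marginal of $(O,U,W)$ under $\pi$ is at least $\lambda$ times that under $\pi_b$, and average coverage gives $\pi\le C_0\pi_b/\lambda$. Assumptions 1 and 3 follow with $m=2$, $C=C_0/\lambda^2$, $\gamma=0$ and $\tau\le\lceil1/\lambda\rceil$.

Assumption 4 is automatic in a finite tabular model. If the tables $\mathcal P$ and $\pi_b$ have $D$ entries, rounding them gives

$$\mathcal K=N\log(e|\mathcal U|)+T\log(e|\mathcal W|)+O(D\log(DNT)).$$

For a network with $n_\theta$ bounded weights and bounded embeddings of dimension $d_e$, one can take $\mathcal K=O((d_e(N+T)+n_\theta)\log(NT))$. This requires only that the kernels be Lipschitz from the sup norm to TV, with a constant polynomial in $NT$.

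**Theorem 1** (Finite-sample error bound). Under Assumptions 1–4, for an absolute constant $c$,

$$\mathbb E|\widehat\eta-\bar\eta|\le c\,\frac{C\tau m\mathcal K}{NT}+c\tau\gamma,\tag{3}$$

and consequently

$$\mathbb E|\widehat\eta-\eta^\pi|\le c\,\frac{C\tau m\mathcal K}{NT}+c\tau\gamma+N^{-1/2}+\sigma_W.$$

If $\widehat g\in\mathcal G$ is chosen from the same data by any other method, both bounds hold after adding $cC\tau\varepsilon^2$, where $\varepsilon^2=(NT)^{-1}\sum_{i,t}\mathbb Ek_{i,t}(\widehat g)$.

**Theorem 2** (No model for the behavior policy). Suppose that Assumptions 1–3 hold, and that Assumption 4 holds for the transition kernels alone. The behavior policy is otherwise arbitrary and unknown. There is an estimator satisfying (3).

**Theorem 3** (Minimax lower bound). Let $2\le m,\tau\le T$, $C\ge24$ and $0\le\sigma\le1/2$. Let $\kappa_U,\kappa_W\ge2\log(400NT)$ and $\kappa_\Theta\ge\log2$, and put $\mathcal K=N\kappa_U+T\kappa_W+\kappa_\Theta$. There is a class with

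$$\log|\mathcal U|\le\kappa_U,\qquad\log|\mathbb W|\le T\kappa_W,\qquad\log|\Theta|\le\kappa_\Theta,$$

satisfying Assumptions 1–4 with $\gamma=0$, such that every estimator $\widetilde\eta$ has

$$\sup\ \mathbb E|\widetilde\eta-\eta^\pi|\ge c'\min\Big\{1,\ \frac{C\tau m\mathcal K}{NT}+N^{-1/2}+\sigma\Big\}.$$

The supremum is over processes in the class with $\sigma_W\le\sigma$, and $c'>0$ is absolute. If the behavior policy must be Markov, the bound holds without the factor $m$.

These results have three consequences.

1. **Estimation errors:** The error of the fitted model enters through its square, and the horizon is replaced by the mixing time. In a fixed tabular model with fixed $C,\tau,m$ and $\gamma=0$, the distance to the oracle is $O(1/N+1/T)$, however close the latent types are. In the example of Proposition 2, our error is $O(1/T)$ once $N\ge T$. There the plug-in error is at least of order $T^{-1/2}$, and (1) is at least of order $\sqrt T$.

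2. **Optimality:** In the range of Theorem 3, the worst-case minimax error is, up to absolute constants and truncation at one,
$$C\tau m\Big(\frac{\kappa_U}T+\frac{\kappa_W}N+\frac{\kappa_\Theta}{NT}\Big)+N^{-1/2}+\sigma.$$
Thus no bias correction improves the order of (3) in general. Taking $\tau=T$ shows that uniform consistency is impossible if mixing is unrestricted.

3. **Behavior policy:** By Theorem 2, an actor model is a convenience for computing the weights. It does not affect the optimal rate.

## A Discussion

### A.1 Limitations

The hypotheses of Theorem 1 and of (1) are not nested. We drop the assumed accuracy of the fitted model and confounders, but require window coverage and a class containing the truth. The estimator uses known $C,m,\tau,\gamma$. We do not show that the likelihood can be maximized efficiently, and Theorem 2 is an existence result. Theorem 3 concerns the hardest class of a given size, and particular classes can be easier.

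### A.2 Future work

The factor $m$ in the lower bound uses history-dependent behavior. For Markov behavior the bounds match when $m$ is bounded. The exact dependence on a growing $m$ is not settled here.

## B Proofs

### B.1 Notations

The letter $c$ denotes absolute constants, and $\langle p,\phi\rangle=\sum_xp(x)\phi(x)$. For the upper bounds we condition on the confounders and initial observations. We drop $i$ when treating one trajectory. We use three facts.

- **(F1)** For two laws $P,P'$ of a finite sequence, $H^2(P,P')$ is at most $c$ times the $P$-expectation of the sum of squared Hellinger distances between their successive conditional laws (Foster et al., 2024, Lemma D.2).
- **(F2)** A Markov kernel whose rows are pairwise within TV distance $1/2$ contracts every $f$-divergence, including $H^2$, by a factor $1/2$ (Cohen et al., 1993; Del Moral et al., 2003). The $\chi^2$ case gives $\operatorname{Var}\mathbb E[\phi(X')\mid X]\le\frac12\operatorname{Var}\phi(X')$ for input $X$ and output $X'$.
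- **(F3)** If $\phi$ takes values in an interval of length $B$, then $|\langle p-q,\phi\rangle|\le2H(p,q)\operatorname{sd}_p(\phi)+BH^2(p,q)$. To see this, center $\phi$ under $p$ and write $q-p=2\sqrt p\,\Delta+\Delta^2$, where $\Delta=\sqrt q-\sqrt p$.

If $g$ has mixing time $\tau$, then

$$\sup Q^g_t-\inf Q^g_t\le\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau.$$

Hence, for each value of $X_t$, the residual $\delta^g_t$ lies in an interval of length $3\tau$ containing zero. Put $J^g=V^g_1(O_1)$ and $b_t(x)=\mathbb E_f(\delta^g_t\mid X_t=x)$. Telescoping under the target law of $f$ gives

$$J^f-J^g=\sum_t\langle d^f_t,b_t\rangle.\tag{4}$$

### B.2 Proof of Proposition 1

Apply (4) to the fitted model $g$. We have $|b_t|\le3\tau\operatorname{TV}(\mathcal P^f_t,\mathcal P^g_t)$. This distance is at most the TV error of $\widehat{\mathcal P}$ at $(x,U_i,W_t)$ plus $L\|\widehat U_i-U_i\|+L\|\widehat W_t-W_t\|$. Average over $(i,t)$ and take expectations.

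The ratio of the two time-averaged laws has second moment at most $C_0$ under the behavior law. By independence and Cauchy–Schwarz, the first part contributes at most $\sqrt{C_0}\varepsilon_{\mathcal P}$. The rest contributes at most $2L\varepsilon_{U,W}$. ∎

### B.3 Proof of Proposition 2

Let $R_{i,t}\sim\mathrm{Bernoulli}(U_i)$, with $U_i\in\{\frac12,\frac12+\Delta\}$ and $\Delta=1/(4\sqrt T)$. The two trajectory laws have Kullback–Leibler divergence at most $4T\Delta^2=1/4$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$.

If $U_i$ is uniform, the other trajectories carry no information about it. So $|\widehat U_i-U_i|\ge\Delta/2$ with probability at least $1/4$, and $\varepsilon_{U,W}\ge\Delta/4$.

Maximum likelihood applies the same test to each trajectory, and this test errs with probability at least $1/4$ at one of the two values. If $U_i$ always equals that value, all errors have the same sign, and the bias is at least $\Delta/4$. ∎

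### B.4 Proof of Proposition 3

We embed a classical selection problem (Manski, 1990). Let $U\sim\mathrm{Bernoulli}(1/3)$, $O_1=*$ and $O_{t+1}=A_t\in\{0,1\}$. In model $s\in\{0,1\}$, let $R_t=A_t(U\oplus s)$, where $\oplus$ is addition modulo two.

The target always plays 1 and has value $(1+s)/3$. The behavior policy plays $A_1=1$ with probability $(1+U)/3$ and then repeats its action. Thus $C_0=3$ and $\tau=2$. The events $\{A_1=1,U=0\}$ and $\{A_1=1,U=1\}$ both have probability $2/9$, so the law of the data does not depend on $s$. ∎

### B.5 Proof of Theorem 1

The first lemma gives the sharp power of $\tau$. Its two potential arguments follow the Bellman function technique for Carleson embeddings (Nazarov et al., 1999). For one trajectory, define

$$h_t(x)=H\big(\mathcal P^f_t(\cdot|x),\mathcal P^g_t(\cdot|x)\big),\qquad\mathcal H=\sum_t\langle d^f_t+d^g_t,h_t^2\rangle,\qquad\psi_t=\sqrt{d^f_t}-\sqrt{d^g_t},$$

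and $\sigma_t^2(x)=\operatorname{Var}_g(\delta^g_t\mid X_t=x)$.

**Lemma 1.** If $f$ and $g$ have mixing time $\tau$, then

$$\text{(a)}\ \ \sum_t\mathbb E^\pi_f(\delta^g_t-\delta^f_t)^2\le c\tau^2\mathcal H,\qquad\text{(b)}\ \ \sum_t\langle\psi_t^2,\sigma_t^2\rangle\le c\tau^2\mathcal H.$$

*Proof of (a).* Work under the target law of $f$, drawing an extra action at time $T+1$. Let $\mathbb E_t$ condition on the path up to $X_t$, and put $D_t=Q^f_t(X_t)-Q^g_t(X_t)$. Since $\delta^f_t-\delta^g_t$ is the average of $D_{t+1}-D_t$ over $A_{t+1}$, it suffices to bound $\sum_t\mathbb E(D_{t+1}-D_t)^2$.

Split time into blocks $[a,z]$, with $a=1,1+\tau,\dots$ and $z=\min(a+\tau,T+1)$. Fix a block, and put $\mathcal H_a=\sum_{a\le t<z}\mathbb Eh_t^2(X_t)$ and

$$\Gamma=\frac1{3\tau}\Big(\sum_{a\le t<z}R_t+Q^g_z(X_z)-\inf Q^g_z\Big)\in[0,1].$$

Let $M_t$ and $M'_t$ be the means of $\Gamma$ when the path up to $X_t$ is continued under $f$ and $g$, respectively. With $G_t=M_t-M'_t$, we have $|G_t|\le1$, $G_z=0$, and

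$$D_t=3\tau G_t+\mathbb E_tD_z.\tag{5}$$

Put $\beta_t=\mathbb E_tM'_{t+1}-M'_t=-\mathbb E_t(G_{t+1}-G_t)$. Also put $\nu_t=\operatorname{Var}_tM_{t+1}$ and $s_t^2=\mathbb E_t(G_{t+1}-G_t)^2$. By (F3),

$$|\beta_t|\le2h_t(\sqrt{\nu_t}+s_t)+h_t^2.$$

Let $Z=\sum\mathbb E|G_t\beta_t|$, with sums over $a\le t<z$. Telescoping $G_t^2$ gives

$$\mathbb EG_a^2+\sum\mathbb Es_t^2\le2Z.$$

Next let $\phi_t=2-M_t^2\in[1,2]$, so that $\mathbb E_t(\phi_{t+1}-\phi_t)=-\nu_t$. The function $(x,y)\mapsto x^2/y$ is convex for $y>0$, hence

$$\mathbb E_t\frac{G_{t+1}^2}{\phi_{t+1}}\ge\frac{G_t^2}{\phi_t}-\frac{2G_t\beta_t}{\phi_t}+\frac{G_t^2\nu_t}{\phi_t^2}.$$

Telescoping gives $\sum\mathbb EG_t^2\nu_t\le8Z$. The bound on $\beta_t$ and Cauchy–Schwarz now yield

$$Z\le2\sqrt{\mathcal H_a}\big(\sqrt{8Z}+\sqrt{2Z}\big)+\mathcal H_a,$$

so $Z\le74\mathcal H_a$.

The process $\mathbb E_tD_z$ is a martingale. Thus (5) and (F2) give

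$$\sum_{a\le t<z}\mathbb E(D_{t+1}-D_t)^2\le c\tau^2\mathcal H_a+2\operatorname{Var}D_z,\qquad\operatorname{sd}(D_a)\le c\tau\sqrt{\mathcal H_a}+2^{-1/2}\operatorname{sd}(D_z).$$

In the last block $D_z=0$, so (F2) is not needed there. Minkowski's inequality over blocks turns the second bound into $\sum_a\operatorname{Var}D_a\le c\tau^2\mathcal H$. Summing the first bound proves (a).

*Proof of (b).* Let $t'=(t-\tau)\vee1$. Compare both $d^f_t$ and $d^g_t$ with the law obtained by running $g$ from $d^f_{t'}$. By (F1), (F2) and $\psi_1=0$,

$$\|\psi_t\|_2\le\Big(c\sum_{t'\le s<t}\langle d^f_s,h_s^2\rangle\Big)^{1/2}+2^{-1/2}\|\psi_{t'}\|_2.$$

Minkowski's inequality gives

$$\sum_{t\le T}\|\psi_t\|_2^2\le c\tau\mathcal H.\tag{6}$$

Let $K^g_t$ be the kernel from $X_t$ to $(R_t,X_{t+1})$ under $g$ and $\pi$. Define

$$q_t=Q^g_t-\langle d^g_t,Q^g_t\rangle,\qquad\varphi_t=4\tau^2-q_t^2\in[0,4\tau^2],$$

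and let $v_t(x)$ be the variance of $q_{t+1}$ under $K^g_t(\cdot\mid x)$. The Bellman equation gives $|K^g_tq_{t+1}-q_t|\le1$. Therefore

$$K^g_t\varphi_{t+1}\le\varphi_t+4\tau-v_t.$$

With $\Delta=\sqrt{K^f_t}-\sqrt{K^g_t}$, the reverse triangle inequality in $\ell^2$ gives

$$\psi_{t+1}^2(x')\le\sum_{x,r}\Big(\psi_t(x)\sqrt{K^g_t(r,x'|x)}+\sqrt{d^f_t(x)}\,\Delta(r,x'|x)\Big)^2.$$

Multiply by $\varphi_{t+1}(x')$, sum over $x'$, and expand the square. For each $x$, we have $\sum_{r,x'}\sqrt{K^g_t}\Delta=-h_t^2/2$, and $\varphi_{t+1}$ has standard deviation at most $4\tau\sqrt{v_t}$ under $K^g_t$. So the cross term at $x$ is at most

$$2|\psi_t|\sqrt{d^f_t}\,\big(4\tau h_t\sqrt{v_t}+2\tau^2h_t^2\big)\le\tfrac12\psi_t^2v_t+36\tau^2(d^f_t+d^g_t)h_t^2.$$

It follows that

$$\langle\psi_{t+1}^2,\varphi_{t+1}\rangle\le\langle\psi_t^2,\varphi_t\rangle+4\tau\|\psi_t\|_2^2-\tfrac12\langle\psi_t^2,v_t\rangle+40\tau^2\langle d^f_t+d^g_t,h_t^2\rangle.$$

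Telescoping and (6) give $\sum_t\langle\psi_t^2,v_t\rangle\le c\tau^2\mathcal H$. Since $\sigma_t^2\le2+2v_t$, a second use of (6) proves (b). ∎

Theorem 2 needs the next lemma in slightly greater generality. Order the data by trajectory and then by time. A *panel model* consists of kernels $\mathcal P^g_{i,t}$ and a behavior policy that may depend on all preceding data. Histories now include the earlier trajectories, and the other definitions are unchanged. Let $\mathcal F_{i,t}$ be generated by the history up to $O_{i,(t-m+1)\vee1}$.

**Lemma 2.** Let $\mathcal G$ be a finite set of admissible panel models containing the true model $f$. For any data-dependent $\widehat g\in\mathcal G$,

$$\mathbb E|\Psi(\widehat g)-NT\bar\eta|\le c\tau\Big(C\sum_{i,t}\mathbb Ek_{i,t}(\widehat g)+Cm\log(2|\mathcal G|)+NT\gamma+\sqrt{CNT}\Big).$$

If $\widehat g$ maximizes the likelihood, then $\sum_{i,t}\mathbb Ek_{i,t}(\widehat g)\le2m\log|\mathcal G|$.

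*Proof.* **Step 1.** We bound conditional means and second moments for a fixed $g$ and one trajectory. All bounds in this step hold for every history. Put $\Lambda=\sum_tk_t(g)+T\gamma/C$.

Data processing gives $H^2(\mu^f_t,\mu^g_t)\le k_t$. The triangle inequality then gives $\langle\mu^f_t,h_t^2\rangle\le4k_t$ and $\langle\mu^g_t,h_t^2\rangle\le4k_t$. Since both models satisfy Assumption 1 and $h_t^2\le2$, we obtain $\mathcal H\le8C\Lambda$.

Let $\rho_t=\omega^g_t-\omega^f_t$, so that $|\rho_t|\le C$. From $\sqrt{\mu\omega}=\min(\sqrt d,\sqrt{C\mu})$ we get

$$\sqrt{\mu^f_t}\,\Big|\sqrt{\omega^g_t}-\sqrt{\omega^f_t}\Big|\le|\psi_t|+2\sqrt C\,\Big|\sqrt{\mu^f_t}-\sqrt{\mu^g_t}\Big|.$$

Hence $\mu^f_t\rho_t^2\le8C\psi_t^2+32C^2\big(\sqrt{\mu^f_t}-\sqrt{\mu^g_t}\big)^2$. By Lemma 1(b) and $\sigma_t\le3\tau$,

$$\sum_t\langle\mu^f_t\rho_t^2,\sigma_t^2\rangle\le cC^2\tau^2\Lambda.\tag{7}$$

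Put $\xi_t=\omega^g_t(X_t)\delta^g_t-\omega^f_t(X_t)\delta^f_t$. Its conditional mean is $\bar\xi_t=\mathbb E(\xi_t\mid\mathcal F_t)=\langle\mu^f_t\omega^g_t,b_t\rangle$. By (4),

$$J^g-J^f+\sum_t\bar\xi_t=\sum_t\langle\mu^f_t\rho_t,b_t\rangle+\sum_t\langle\mu^f_t\omega^f_t-d^f_t,b_t\rangle.$$

The last sum is at most $3\tau T\gamma$ in absolute value. By (F3), $|b_t|\le2h_t\sigma_t+3\tau h_t^2$. Cauchy–Schwarz and (7) therefore give

$$\Big|J^g-J^f+\sum_t\bar\xi_t\Big|\le cC\tau\Lambda.\tag{8}$$

For the second moment, write $\xi_t=\rho_t\delta^g_t+\omega^f_t(\delta^g_t-\delta^f_t)$. The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives

$$\mathbb E_f[(\delta^g_t)^2\mid X_t]\le2\sigma_t^2+18\tau^2h_t^2.$$

Also $\mu^f_t(\omega^f_t)^2\le Cd^f_t$. So (7) and Lemma 1(a) give

$$\sum_t\mathbb E(\xi_t^2\mid\mathcal F_t)\le cC^2\tau^2\Lambda.\tag{9}$$

**Step 2.** We make these bounds uniform in $g$. Restrict $t$ to one residue class modulo $m$. Each $\xi_{i,t}$ is measurable with respect to the field $\mathcal F$ of the next pair in this class. Thus the $\xi_{i,t}-\bar\xi_{i,t}$ are martingale differences, bounded by $12C\tau$.

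Set $\lambda=1/(12C\tau)$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, within each class. Combine the $m$ classes by convexity of the exponential. For either sign,

$$\mathbb E\exp\Big\{\frac1m\sum_{i,t}\big[\pm\lambda(\xi_{i,t}-\bar\xi_{i,t})-\lambda^2\mathbb E(\xi_{i,t}^2\mid\mathcal F_{i,t})\big]\Big\}\le1.$$

Summing over signs and $g$, and applying Jensen's inequality, gives

$$\mathbb E\max_g\Big[\Big|\sum_{i,t}(\xi_{i,t}-\bar\xi_{i,t})\Big|-\lambda\sum_{i,t}\mathbb E(\xi_{i,t}^2\mid\mathcal F_{i,t})\Big]\le\frac m\lambda\log(2|\mathcal G|).$$

Now $\Psi(g)-\Psi(f)=\sum_i(J^g_i-J^f_i)+\sum_{i,t}\xi_{i,t}$. With (8) and (9), this bounds $\mathbb E|\Psi(\widehat g)-\Psi(f)|$ by the first three terms in the lemma.

Finally, $\Psi(f)-NT\bar\eta=\sum_{i,t}\omega^f_{i,t}\delta^f_{i,t}$ is a sum of martingale differences in the natural filtration. Each has second moment at most $9C\tau^2$. This gives the fourth term.

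**Step 3.** We apply the affinity argument of Barron and Cover (1991) to windows. For a fixed residue class, the windows $[(t-m+1)\vee1,t]$ are disjoint. Given $\mathcal F_{i,t}$, the square root of the likelihood ratio of such a window has mean at most $1-k_{i,t}(g)/2$, by data processing. For the remaining segment of each trajectory, the corresponding mean is at most one. Iterating, and combining the classes by convexity, gives

$$\mathbb E\Big[\sqrt{L_g/L_f}\,\exp\Big\{\frac1{2m}\sum_{i,t}k_{i,t}(g)\Big\}\Big]\le1.$$

Sum over $g$, use $L_{\widehat g}\ge L_f$, and apply Jensen's inequality. ∎

*Completion of the proof.* The true $f$ is admissible, so its cell contains some $f_0\in\mathcal G$. By coupling, the data laws of $f$ and $f_0$ are within TV distance $2NT\epsilon$, and their oracle values differ by at most $T\epsilon$. By the triangle inequality, replacing $f$ by $f_0$ in the definition of $k_{i,t}(g)$ gives at most $2k_{i,t}(g)+8T\epsilon$.

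The clipped estimator and the $k_{i,t}$ are bounded. So Lemma 2 under $f_0$ transfers to $f$ at an additional cost of $cC\tau/(NT)$ in the error of $\widehat\eta$. Since $\mathcal K\ge N+T\ge2\sqrt{NT}$, this cost and the term $\tau\sqrt{C/(NT)}$ are absorbed in (3). The bounds for $\eta^\pi$ follow from (2). ∎

### B.6 Proof of Theorem 2

Condition on the initial observations. The sample space $\Omega$ is countable, so the estimators $[0,1]^\Omega$ form a compact convex set on which each risk is convex and continuous. By the minimax theorem (Fan, 1953), the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors. Fix such a prior on admissible pairs of transition kernels and behavior policies.

In each cell charged by the prior, choose the transition kernels of one supported model, and substitute them in all supported models of that cell. This changes each risk by at most $2/(NT)$. It changes each $d_{i,t}$ and $\mu_{i,t}$ by at most $T\epsilon$ in TV. The new models are therefore admissible with $\gamma+2CT\epsilon$ in place of $\gamma$.

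Next merge the behavior policies within each cell, as in Kuhn (1953). At any history, average their action probabilities with weights proportional to the prior mass times the product of the probabilities of all past actions. If every weight vanishes, use one fixed policy from the cell.

The transition kernels within a cell are common. So the resulting panel model generates exactly the prior mixture for that cell. Moreover, at every history, its $\mu_{i,t}$ is a convex combination of those being merged, and its $d_{i,t}$ is unchanged. Assumption 1 is convex in $\mu_{i,t}$, so the merged model is admissible.

We now have at most $e^{\mathcal K}$ admissible panel models, and merging has not changed the joint law of the data and $\bar\eta$. Lemma 2 bounds the Bayes risk by the right side of (3). ∎

### B.7 Proof of Theorem 3

It suffices to prove the lower bound for each term separately, and to keep the class belonging to the largest one.

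The two sampling terms need one observation and one action. For $N^{-1/2}$, take $R_{i,t}=U_i$, Bernoulli with mean $\frac12$ or $\frac12+\frac1{4\sqrt N}$. For $\sigma$, take $W_t=W_1$ and $R_{i,t}=2\sigma W_1$, with $W_1$ Bernoulli with mean $\frac13$ or $\frac23$. In both cases the two data laws are within TV distance $1/2$, and the values differ by the required order.

For the other terms, $W$ is a deterministic path, so $\sigma_W=0$. We use a random table to make the confounders imitate independent hidden bits, following the soft-covering idea of Wyner (1975).

**Step 1.** We construct the process. The observations are $\{0,1,*\}$, with $O_1=0$ and $R_t=\mathbb 1\{O_{t+1}=1\}$. Action 0 makes the next observation uniform. Action 1 leads to $*$ with probability $1/\tau$. Otherwise it leaves 0 and 1 unchanged and sends $*$ to a bit $y_{i,t}$ defined below.

The target always plays 1. Coupling the jumps to $*$ verifies Assumption 3, because $(1-1/\tau)^{\tau-1}\le1/2$. Decomposing by the last visit to $*$ shows that the expected total reward is $\sum_{t\ge2}\lambda_ty_{i,t}$, where

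$$\lambda_t=(1-1/\tau)\big(1-(1-1/\tau)^{T-t+1}\big).$$

We have $\lambda_t\ge1/6$ for $2\le t\le\lfloor T/2\rfloor+1$.

Let $\ell=\min(m,\lfloor T/2\rfloor)\ge m/3$, or $\ell=1$ for the Markov statement. Choose a maximum number of disjoint intervals $I_1,\dots,I_{J_0}$ of length $\ell$ in this range. Then $J_0\ell\ge T/6$.

Let $U_i$ be uniform on $\{1,\dots,M_U\}$, where $M_U=\lfloor e^{\kappa_U}\rfloor$. Call $(i,j)$ *active* if $U_i\le qM_U$ and $j\le J$. Here $qM_U\le M_U$ and $J\le J_0$ are positive integers chosen in Step 4.

Draw a table $\zeta(v,u,j)$ of independent $\mathrm{Bernoulli}(1/3)$ bits. The table defines the class and is known to the estimator. Interval $j$ has an index $v_j$, stored in $W$ or in $\theta$ as specified below. The variable $W_t$ also records $t$, and $\theta$ contains a bit $s$.

For active $(i,j)$, put $\zeta_{ij}=\zeta(v_j,U_i,j)$ and $y_{i,t}=\zeta_{ij}\oplus s$ for $t\in I_j$. At the start of $I_j$, the behavior policy draws a private coin

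$$B_{ij}\sim\mathrm{Bernoulli}\big(p(1+\zeta_{ij})\big),\qquad p=\frac{12}{C\tau}\le\frac14.$$

Outside active pairs, set $y=0$ and $B=1$. The policy plays 0 when the observation is $*$ and $B=0$, and plays uniformly otherwise. Integrating out the coins gives a history-dependent policy, which is Markov if $\ell=1$.

Since $\ell\le m$, the current coin is independent of the history defining $\mu_{i,t}$. For $t\ge2$, action 0 is played at time $t-1$ with probability at least $1/2$, whatever the coins are. Because $m\ge2$, it follows that

$$\mu_{i,t}(0,1),\ \mu_{i,t}(1,1)\ge\frac1{12},\qquad\mu_{i,t}(*,1)\ge\frac p{12}=\frac{d_{i,t}(*,1)}C.$$

Also $\mu_{i,1}(0,1)=1/2$. So Assumption 1 holds with $\gamma=0$.

**Step 2.** We reduce estimation to testing. Put a uniform prior on $s$ and on the unknown indices. Since $\zeta\oplus s=\frac12+(2s-1)(\frac12-\zeta)$, we can write

$$\eta^\pi=\eta_0+(2s-1)\Gamma\in[0,2\eta_0],\qquad\eta_0=\frac q{2T}\sum_{j\le J}\sum_{t\in I_j}\lambda_t\ge\frac{qJ\ell}{12T}.$$

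Here $\Gamma$ depends only on the table and the indices, and $\mathbb E\Gamma=\eta_0/3$.

We may clip any estimator to $[0,2\eta_0]$. Let $P_s$ be the law of the data given $s$, the table, and any information revealed to the estimator. From $|\widetilde\eta-\eta^\pi|\ge(2s-1)(\eta^\pi-\widetilde\eta)$, the Bayes risk averaged over tables is at least

$$\eta_0/3-\eta_0\,\mathbb E\operatorname{TV}(P_0,P_1).$$

If $\mathbb E\operatorname{TV}(P_0,P_1)\le1/6$, some table therefore has minimax risk at least $\eta_0/6$.

**Step 3.** We bound this distance. Given the set of active pairs, the data can be simulated without knowing $s$ from the symbols

$$Y_{ij}=\big(B_{ij},\,B_{ij}(\zeta_{ij}\oplus s)\big).$$

Let $P_\zeta$ be the law of one symbol given its bit $\zeta$. Its average $P_\circ$ over $\zeta$ gives mass $2p/3$ to each of $(1,0)$ and $(1,1)$, for both values of $s$. Moreover,

$$\sum_Y\frac{\mathbb E_\zeta P_\zeta(Y)^2}{P_\circ(Y)}\le1+3p.$$

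Indeed, the two symbols with $B=1$ contribute $2p$ and $p$, and the third contributes at most one.

Suppose that a group of $n$ symbols reads its bits from one of $M$ independent rows of the table, selected by a hidden uniform index. The law of the group is an average of $M$ independent terms with mean $P_\circ^{\otimes n}$. Its expected $\chi^2$ divergence from $P_\circ^{\otimes n}$ is thus at most $(1+3p)^n/M$. This is at most $M^{-1/2}$ whenever

$$n\le n_M:=\frac{\log M}{6p}=\frac{C\tau\log M}{72}.$$

Suppose further that there are at most $NT$ such groups, independent given the table, and that $M\ge(400NT)^2$. The inequality $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality give

$$\mathbb E\operatorname{TV}(P_0,P_1)\le\sqrt{2NTM^{-1/2}}\le1/12.\tag{10}$$

**Step 4.** We hide the index in each of three places. In all cases $n_M\ge1$.

*Trajectory-specific confounder.* Take $v_j=1$, $M=M_U$, $q=1$ and $J=\min(J_0,\lfloor n_M\rfloor)$. Each trajectory is a group with hidden index $U_i$. Then (10) applies, and

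$$\eta_0\ge c\min\{1,C\tau\ell\kappa_U/T\}.$$

*Time-specific confounder.* Take $M=\lfloor e^{\ell\kappa_W}\rfloor$ and $J=J_0$. Store independent uniform indices $v_j\le M$ in $W_t$, $t\in I_j$. Then $\log|\mathbb W|\le T\kappa_W$. Set

$$qM_U=\big\lfloor M_U\min\{1,n_M/(20N)\}\big\rfloor,$$

and reveal all $U_i$. The $U_i$ are distinct and at most $n_M$ trajectories are active, except with probability at most $N^2/M_U+1/20$. On this event each interval is a group, and (10) applies. Hence $\mathbb E\operatorname{TV}(P_0,P_1)\le1/6$, and

$$\eta_0\ge c\min\{1,C\tau\ell\kappa_W/N\}.$$

*Shared parameter.* If $\kappa_\Theta<2N\kappa_U$, the first case already covers this term. Otherwise take $M=\lfloor e^{\kappa_\Theta}/2\rfloor$, and store one uniform index $v_j=v\le M$ in $\theta$. Then $\log M\ge\kappa_\Theta/2$ and $n_M\ge N$. Take $q=1$ and $J=\min(J_0,\lfloor n_M/N\rfloor)$, and reveal all $U_i$. When they are distinct, all active pairs form a single group. Again $\mathbb E\operatorname{TV}(P_0,P_1)\le1/6$, and

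$$\eta_0\ge c\min\{1,C\tau\ell\kappa_\Theta/(NT)\}.$$

The largest of these three bounds is at least $c\min\{1,C\tau\ell\mathcal K/(NT)\}$. Taking $\ell\ge m/3$ proves the general statement, and taking $\ell=1$ proves the Markov statement. ∎
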